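# Soundness by Averaging: A Short Proof for Track and Stop with Side Information

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Darwin (Chen et al., SIGCOMM 2023) selects a CDN cache admission policy with a best-arm identification algorithm. Its main guarantee is soundness: the algorithm stops with a wrong answer with probability at most $\delta$. We give a short, self-contained proof, with the explicit value $C=1/144$ for the unspecified constant in the stopping threshold. The proof covers rewards of known conditional variance that stay in $[-M,M]$ forever with probability at least $1-\delta/2$. It also covers Gaussian rewards, each of which lies in $[-M,M]$ with that probability. It averages $2K$ elementary supermartingales, where $K$ is the number of experts, and stops the average once.

We also show that the accompanying stopping-time formula is false as stated. We correct it for Gaussian rewards when the best expert and the optimal allocation are unique and the information rate exceeds the slope of the threshold.

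## KEYWORDS

Best-Arm Identification, Side Information, Supermartingales, Cache Management

## 1 INTRODUCTION

A CDN server must choose an admission policy to suit its current traffic. Darwin [4] treats the candidate policies as experts in a bandit problem. Deploying one expert gives a noisy observation of every expert, with variances that depend on the one deployed. The algorithm, Track and Stop with Side Information, stops when a likelihood-ratio statistic crosses a threshold.

Theorem 1 of Chen et al. [4] says that this procedure is sound. The difficulty is that the estimates have random weights and are read at a random time. The published proof, the only one we know of, controls the weights through a long bounded-differences calculation.

Our proof rests on one observation. For each expert, the threshold contains a term that grows by a fixed amount per round, and this term pays for the variance of a supermartingale with a fixed parameter. A wrong answer therefore forces the average of these supermartingales to be large.

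Our results are as follows. (1) We prove the soundness theorem for both bounded and Gaussian rewards, under any selection policy and with no independence across experts. (2) We show that the constant $C$ cannot be arbitrary. (3) We refute the stopping-time formula in Theorem 2 of [4] and prove a corrected version under the assumptions listed in the abstract.

## 2 BACKGROUND

### 2.1 Bandits with Side Information

There are $K\ge2$ experts with means $\mu=(\mu_1,\dots,\mu_K)$. The known variances $\sigma^2_{ij}$ have minimum $\sigma^2_{\min}>0$ and maximum $\sigma^2_{\max}<\infty$. Put $\kappa=\sigma^2_{\min}/\sigma^2_{\max}\le1$.

In round $t$ the learner deploys an expert $E_t$, measurable with respect to the past $\mathcal F_{t-1}$. It observes $Y_1(t),\dots,Y_K(t)$, where

$$\mathbb E[Y_j(t)\mid\mathcal F_{t-1}]=\mu_j,\qquad \operatorname{Var}[Y_j(t)\mid\mathcal F_{t-1}]=\sigma^2_{E_tj}.$$

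The rewards are *Gaussian* if each of these conditional laws is normal. The process is defined for all $t$, whether or not the learner has stopped.

### 2.2 Track and Stop with Side Information

**Estimates.** The learner computes

$$\rho_j(t)=\sum_{n\le t}\frac1{\sigma^2_{E_nj}},\qquad \hat\mu_j(t)=\frac1{\rho_j(t)}\sum_{n\le t}\frac{Y_j(n)}{\sigma^2_{E_nj}}.$$

Let $a_t$ maximize $\hat\mu_j(t)$, with ties broken by a fixed rule.

**Stopping and recommendation.** Fix $\delta\in(0,1)$ and $M,C>0$, and write $L=\log(2/\delta)$. Define

$$Z_t=\inf\Big\{\tfrac12\sum_j\rho_j(t)\big(\hat\mu_j(t)-\nu_j\big)^2:\ \nu\in\mathbb R^K,\ a_t\text{ is not a best expert of }\nu\Big\},$$

$$\beta_t=\frac{Kt}{2\kappa}+\frac{KM^2}{2\sigma^2_{\min}\kappa}\sqrt{\frac{tL}{C}}.$$

The learner stops at the first time $\tau\ge K$ with $Z_\tau\ge\beta_\tau$ and recommends $a_\tau$. An *error* is the event that $\tau<\infty$ and $a_\tau$ is not a best expert of $\mu$. As in [11], the procedure is *$\delta$-sound* if errors have probability at most $\delta$.

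**Selection.** Let $T_i(t)$ count the deployments of expert $i$. The cheapest way to displace the leader is to move it and one rival to their weighted mean. Hence $Z_t=t\,\Phi(\hat\mu(t),T(t)/t)$, where, for $\nu$ with leader $a$ and a probability vector $\alpha$,

$$\Phi(\nu,\alpha)=\min_{k\ne a}\frac{(\nu_a-\nu_k)^2}{2(1/w_a+1/w_k)},\qquad w_k=\sum_i\frac{\alpha_i}{\sigma^2_{ik}}.\tag{1}$$

This is the closed form used in [4]; it gives $Z_t=0$ when the lead is tied. Let $\alpha^*(\nu)$ maximize $\Phi(\nu,\cdot)$. The *tracking policy* of [4] deploys each expert once. Thereafter it takes $E_{t+1}$ to maximize the score $t\alpha_i^*(\hat\mu(t))-T_i(t)$.

### 2.3 Ville's Inequality

If $W$ is a nonnegative supermartingale with $W(0)=1$, then for every $c>0$,

$$\mathbb P(\exists t:\ W(t)\ge c)\le1/c.$$

This is Ville's inequality [13]. It follows by stopping $W$ at its first passage and applying Markov's inequality.

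## 3 MOTIVATION

### 3.1 Two Readings of the Hypothesis

The soundness theorem assumes that the rewards lie in $[-M,M]$ with probability at least $1-\delta/2$, for all experts and rounds. There are two ways to read this.

- **(B) Bounded rewards.** The event $\mathcal G=\{|Y_j(t)|\le M\text{ for all }j,t\}$ has probability at least $1-\delta/2$. The reward laws are otherwise arbitrary.
- **(N) Gaussian rewards.** The rewards are Gaussian, and $\mathbb P(|Y_j(t)|\le M)\ge1-\delta/2$ for each $j$ and $t$. In this case we let $\mathcal G$ be the whole sample space.

The proof in [4] uses (B), and its authors remark that soundness does not need normality. Their reward model, however, is Gaussian, and then no finite $M$ satisfies (B). We therefore prove both versions.

### 3.2 Drawbacks of Existing Routes

**Bounded differences.** Chen et al. bound the change in the total squared error when one reward or one deployed expert is altered (their Equations (4)–(9)). They then apply McDiarmid's inequality with a bad event. The resulting lemma is stated for a fixed $t$, so its use at the random time $\tau$ needs a further argument.

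**Mixtures and peeling.** General tools for adaptive sampling either integrate over a family of exponential martingales [1, 10] or split the range of $\rho_j(t)$ into pieces [2]. They give much smaller thresholds for Gaussian or sub-Gaussian noise. To obtain the present theorem from them, one must still compare thresholds and handle (B), which permits heavy tails outside $\mathcal G$.

The threshold $\beta_t$ is large enough that none of this machinery is needed.

## 4 PROOF DESIGN

Write $D_j(t)=\hat\mu_j(t)-\mu_j$. The proof has three steps.

**1. An error makes the average deviation large.** On an error, $\mu$ itself is a candidate in the infimum defining $Z_\tau$. So the average over $j$ of $\rho_jD_j^2-\tau$ is large.

**2. Each deviation is dominated by a supermartingale.** On $\mathcal G$, the quantity $\exp(\theta(\rho_jD_j^2-t))$ lies below one of two explicit supermartingales, for a fixed $\theta>0$. The weights enter only through a pathwise inequality, so their randomness causes no trouble.

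**3. Average and stop.** Jensen's inequality combines the first two steps, and Ville's inequality bounds the probability of an error.

**Theoretical Results.** The first result is Theorem 1 of [4], with an explicit constant.

**Theorem 1.** *Assume (B) or (N), and let $0<C\le1/144$. For every selection policy, including the tracking policy, the procedure is $\delta$-sound. This remains true if $\kappa$ is replaced by $1$ in $\beta_t$.*

The second result concerns the stopping time. Put $\Phi^*=\max_\alpha\Phi(\mu,\alpha)$.

**Theorem 2.** *Suppose that the rewards are Gaussian, the best expert is unique, and the tracking policy is used. Let $\delta\to0$ with $C$ fixed and $M=M(\delta)$ bounded away from zero.*

*(a) If $2\kappa\Phi^*<K$, then $\mathbb P(\tau=\infty)\to1$.*

*(b) If $2\kappa\Phi^*>K$ and $\Phi(\mu,\cdot)$ has a unique maximizer, then*

$$\frac{\mathbb E[\tau]}{M^4\log(1/\delta)}\longrightarrow\frac1C\left(\frac{K}{\sigma^2_{\min}(2\kappa\Phi^*-K)}\right)^2 .$$

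Appendices A.1 and A.2 contain the whole proof of Theorem 1. Appendix A.3 proves Theorem 2.

*Remark:* Theorem 2 does not treat the boundary case $2\kappa\Phi^*=K$, and part (b) assumes a unique maximizer. Uniqueness is asserted in [4], but it can fail: if all variances are equal, every allocation is optimal.

## 5 EVALUATING THE THRESHOLD

We ask two questions: (i) Can $C$ be arbitrary? (ii) Does the stopping-time formula of [4] hold?

### 5.1 The Constant

Soundness fails for every $C\ge14$. Take $K=2$ and $M=1$. Let the rewards be independent, with values $(-1,0,1)$ taken with probabilities $(\frac18,\frac14,\frac58)$ for expert 1 and $(\frac14,\frac12,\frac14)$ for expert 2. The means are $\frac12$ and $0$, both variances are $\frac12$, and (B) holds.

Here $\beta_t=t+2\sqrt{tL/C}$. As long as every round returns $(-1,1)$, the wrong expert leads and $Z_t=2t$. For small $\delta$, an error therefore has probability at least $32^{-\lceil4L/C\rceil}$. Since $4\log32<14$, this exceeds $\delta=2e^{-L}$ once $L$ is large.

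### 5.2 The Stopping Time

Theorem 2 of [4] asserts, for every environment with a unique best expert, that

$$\frac{\mathbb E[\tau]}{\log(1/\delta)}\longrightarrow\left(\frac{M}{\sigma^2_{\min}}\cdot\frac{K}{2\kappa\Phi^*-K}\right)^2 .$$

Take Gaussian rewards with $K=2$, $\mu=(1,0)$ and unit variances. Then $\Phi^*=1/4$, so the displayed value is finite. Yet Theorem 2(a) gives $\mathbb E[\tau]=\infty$ for all small $\delta$.

More generally, (1) gives $\Phi^*\le1/(4\sigma^2_{\min})$ for means in $[0,1]$. Part (a) then applies whenever $K\sigma^2_{\max}>1/2$. So this threshold does not give a stopping time bounded independently of $K$. Soundness, which concerns only wrong recommendations, is unaffected.

## 6 RELATED WORK

**Bandit Algorithms.** The observation model is due to Wu, György and Szepesvári [15]. Atsidakou et al. [2] analyzed the weighted estimator, and Appendix A.3 uses their exponential martingale. Using $\mu$ as the alternative in Step 1 is the standard reduction of Garivier and Kaufmann [8], also used in [4]. Our proof of Theorem 2(b) follows the tracking argument of [8, 11, 4]. Degenne and Koolen [5] explain why this form of tracking may fail to converge when the optimal allocation is not unique.

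**Martingale Inequalities.** Controlling a linear boundary with a fixed-parameter supermartingale is classical; see Freedman [7] and Howard et al. [9]. The factor $1+x+x^2$ is a variant of Catoni's device [3], made sequential by Wang and Ramdas [14]. Related treatments of unbounded increments appear in [6]. The comparison of a square with a disc in Appendix A.2 is due to Pólya [12]. Our contribution is to put these tools in the form of Lemma 3, which matches Darwin's threshold and can be averaged over experts.

## 7 CONCLUSION

Under either (B) or (N), Darwin's soundness theorem follows from one averaged supermartingale. The linear term of the threshold makes this short proof possible. The same term can prevent the algorithm from stopping, so a stopping-time bound independent of $K$ requires a different threshold.

## A APPENDIX

### A.1 Supermartingales for the Estimators

Under (B) we have $|\mu_j|\le M$. Indeed, the plain average of $Y_j(1),\dots,Y_j(t)$ has mean $\mu_j$ and variance at most $\sigma^2_{\max}/t$, and it lies in $[-M,M]$ with probability at least $1/2$ for every $t$. So, under (B) and on $\mathcal G$,

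$$|Y_j(n)-\mu_j|\le2M\qquad\text{and}\qquad|D_j(t)|\le2M.\tag{2}$$

**Lemma 3.** *Let $\theta=\sigma^2_{\min}/(4M^2)$ under (B), and $\theta=1/4$ under (N). For each expert $j$ and sign $s=\pm1$ there is a positive supermartingale $W_{j,s}$ with $W_{j,s}(0)=1$, such that on $\mathcal G$, for all $t\ge1$,*

$$\max_sW_{j,s}(t)\ge\exp\big(\theta(\rho_j(t)D_j(t)^2-t)\big).$$

*Proof:* Fix $j$. Write $\sigma_n=\sigma_{E_nj}$ and $\xi_n=(Y_j(n)-\mu_j)/\sigma_n$. Given $\mathcal F_{n-1}$, the variable $\xi_n$ has mean $0$ and variance $1$. Also $\rho_jD_j=\sum_{n\le t}\xi_n/\sigma_n$.

**Case (B).** Put

$$x_n=\frac{s\,\sigma^2_{\min}}{2M}\cdot\frac{\xi_n}{\sigma_n},\qquad W_{j,s}(t)=\prod_{n\le t}e^{-\theta}(1+x_n+x_n^2).$$

Each factor is positive and has conditional mean at most $e^{-\theta}(1+\theta)\le1$. On $\mathcal G$, (2) gives $|x_n|\le1$, so $1+x_n+x_n^2\ge e^{x_n}$. When $s$ is the sign of $D_j(t)$, (2) also gives

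$$\sum_{n\le t}x_n=\frac{\sigma^2_{\min}}{2M}\,\rho_j|D_j|\ge\theta\rho_jD_j^2 .$$

**Case (N).** With $y_+=\max(y,0)$, put

$$W_{j,s}(t)=\prod_{n\le t}\exp\Big(\tfrac14\big((s\xi_n)_+^2-1\big)\Big).$$

Since $\xi_n$ is conditionally standard normal, each factor has conditional mean $e^{-1/4}(1+\sqrt2)/2<1$. When $s$ is the sign of $D_j(t)$, we have $\rho_j|D_j|\le\sum_{n\le t}(s\xi_n)_+/\sigma_n$. Cauchy–Schwarz then gives $\rho_jD_j^2\le\sum_{n\le t}(s\xi_n)_+^2$. ∎

### A.2 Proof of Theorem 1

*Proof:* The average $W=\frac1{2K}\sum_{j,s}W_{j,s}$ is a positive supermartingale with $W(0)=1$.

Suppose that an error occurs and $\mathcal G$ holds. Taking $\nu=\mu$ in the definition of $Z_\tau$ gives $\frac12\sum_j\rho_jD_j^2\ge\beta_\tau$ at time $\tau$. Using only $\kappa\le1$, we get

$$\frac1K\sum_j\big(\rho_jD_j^2-\tau\big)\ge\frac{M^2}{\sigma^2_{\min}}\sqrt{\frac{\tau L}C}.\tag{3}$$

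By Lemma 3 and Jensen's inequality,

$$W(\tau)\ge\tfrac12e^{H},\qquad\text{where }H=\frac{\theta M^2}{\sigma^2_{\min}}\sqrt{\frac{\tau L}C}.$$

It remains to bound $H$ from below.

**Case (B).** By (2), the left side of (3) is at most $4M^2\tau/\sigma^2_{\min}$. Hence $\tau\ge L/(16C)$, and

$$H=\tfrac14\sqrt{\tau L/C}\ge L/(16C)\ge2L.$$

Ville's inequality bounds the error probability by $\mathbb P(\mathcal G^c)+2e^{-2L}\le\delta/2+\delta^2/2\le\delta$.

**Case (N).** Put $u=M/\sigma_{\min}$ and $p=\delta/2=e^{-L}$, and let $\xi,\xi'$ be independent standard normals. Among intervals of a given length, the centered one has the most normal mass. So (N), applied to $Y_1(1)$, gives $\mathbb P(|\xi|\le u)\ge1-p$. Enclosing a square in a disc,

$$(1-p)^2\le\mathbb P(\xi^2+\xi'^2\le2u^2)=1-e^{-u^2}.$$

Thus $e^{-3u^2}\le p^3(2-p)^3\le p$, because $p^2(2-p)^3$ increases to $27/32$ on $[0,\frac12]$. So $u^2\ge L/3$. Since $C\le1/144$ and $\tau L\ge2\log2>1$,

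$$H=\tfrac14u^2\sqrt{\tau L/C}\ge L.$$

Ville's inequality bounds the error probability by $2e^{-L}=\delta$. ∎

### A.3 Proof of Theorem 2

*Proof:* Put $\gamma=\Phi^*-K/(2\kappa)$, and write $\beta_t=Kt/(2\kappa)+b\sqrt t$. Then $b\to\infty$ as $\delta\to0$. The tracking policy does not depend on $\delta$, so one infinite run serves for all $\delta$. All norms below are maximum norms.

**Convergence.** For $\eta>0$, the variables $\exp(\pm\eta\rho_jD_j-\eta^2\rho_j/2)$ have mean one. Since $\rho_j(t)\ge t/\sigma^2_{\max}$, Markov's inequality gives

$$\mathbb P(|D_j(t)|\ge\eta)\le2e^{-t\eta^2/(2\sigma^2_{\max})}.$$

Let $N_\eta$ be the least $N\ge K$ such that $\|\hat\mu(t)-\mu\|<\eta$ for all $t\ge N$. Summing the tail bound shows that $\mathbb E[N_\eta]<\infty$. Hence $\hat\mu(t)\to\mu$ almost surely. By (1), $\Phi$ is continuous for $\nu$ near $\mu$, uniformly in $\alpha$, so

$$\limsup_t Z_t/t\le\Phi^*\quad\text{almost surely.}\tag{4}$$

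**Part (a).** If $\gamma<0$, then $R=\sup_t\big(Z_t-Kt/(2\kappa)\big)$ is almost surely finite by (4). Stopping requires $R\ge b$, and the probability of this tends to zero.

**Part (b), lower bound.** For $\zeta>0$, the variable $R_\zeta=\sup_t\big(Z_t-(\Phi^*+\zeta)t\big)_+$ is almost surely finite by (4). Stopping requires $b\le(\gamma+\zeta)\sqrt\tau+R_\zeta$. Fatou's lemma gives $\liminf\mathbb E[\tau]/b^2\ge(\gamma+\zeta)^{-2}$.

**Part (b), upper bound.** Fix $\zeta\in(0,\gamma)$ and write $\alpha^*=\alpha^*(\mu)$. Choose $\varepsilon\in(0,1)$ so that $\Phi(\nu,\alpha)\ge\Phi^*-\zeta$ whenever $\|\nu-\mu\|<\varepsilon$ and $\|\alpha-\alpha^*\|\le2K\varepsilon$. By continuity, compactness of the simplex and uniqueness of $\alpha^*$, there is $\eta\le\varepsilon$ such that $\|\nu-\mu\|<\eta$ implies $\|\alpha^*(\nu)-\alpha^*\|\le\varepsilon$. Put $N=N_\eta$.

The tracking scores sum to zero. So an expert $i$ deployed in round $m+1>N$ has $T_i(m)\le m(\alpha_i^*+\varepsilon)$. Considering its last deployment up to time $t$ gives

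$$T_i(t)\le N+t(\alpha_i^*+\varepsilon)\qquad\text{for all }i,t.$$

For $t\ge N/\varepsilon$, the coordinates of $T(t)/t-\alpha^*$ are therefore at most $2\varepsilon$. They sum to zero, so $\|T(t)/t-\alpha^*\|\le2K\varepsilon$, and hence $Z_t\ge(\Phi^*-\zeta)t$. It follows that

$$\tau\le1+N/\varepsilon+b^2/(\gamma-\zeta)^2 .$$

Since $\mathbb E[N]<\infty$, we obtain $\limsup\mathbb E[\tau]/b^2\le(\gamma-\zeta)^{-2}$.

Letting $\zeta\to0$ in both bounds gives $\mathbb E[\tau]/b^2\to\gamma^{-2}$. Substituting $b$ and $\gamma$, and using $L/\log(1/\delta)\to1$, yields the stated limit. ∎
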